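\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\jet}{jet}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Hypergradient Estimation:\\ The Order Attainable per Linear Solve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bilevel optimization, the hypergradient is computed from an inner solution that is only known up to an error $\delta$.
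Implicit differentiation costs one linear solve, and its error is linear in $\delta$.
A Newton correction costs a second solve and makes the error quadratic, a property called super efficiency.
We determine the best accuracy that any deterministic method can reach for a given amount of linear algebra.
With $N\le 1/\delta$ Hessian-vector products and $k\ge1$ solves with arbitrarily modified Hessians, the minimax error is $(\delta\rho^N)^{2^{k-1}}$, up to a constant inside the power, where $\rho$ is the Chebyshev rate.
If the $i$-th matrix serves $m_i$ right-hand sides, the exponent is at most $\frac12\prod_i(m_i+1)$, and this value is attained whenever it is an integer.
The lower bound holds even if the whole problem is known, except for one Hessian matrix.
As a result, no reparameterization computed from a bounded number of Hessian-vector products is super-efficient in high dimension, and none beats polynomial preconditioning by more than a constant.
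It also follows that the methods of Newton and Shamanskii have the highest order possible for the linear systems they solve, even when all higher derivatives are free.
\end{abstract}

\section{Introduction}

Bilevel programs model hyperparameter tuning, meta-learning and implicit layers.
They are solved by gradient methods, and each gradient has to be recovered from an inexact solution of an inner problem.
\citet{ye2024} observed that the usual formula for doing so is one among many, and that other formulas can be much more accurate.
This paper identifies the best accuracy available at each cost.

\paragraph{Bilevel Optimization.}
Let $f,g:\R^{d_x}\times\R^{d_y}\to\R$ be smooth, with $f$ strongly convex in its first variable, and let $F\coloneqq\nabla_1f$.
The objective is
\[
h(y)=g(x^\star(y),y)\quad\text{where}\quad F(x^\star(y),y)=0 .
\]

\paragraph{IFT Formula.}
By the implicit function theorem (IFT), the hypergradient is $\nabla h(y)=\Omega(x^\star(y),y)$, where
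\begin{equation}\label{eq:ift}
\Omega\coloneqq g_2-F_2^\top F_1^{-1}g_1
\end{equation}
and subscripts denote partial derivatives.
The expensive operation is the solve with the Hessian $F_1$.

\paragraph{Approximate Inner Resolution.}
In practice one has a point $\hat x$ with $\norm{\hat x-x^\star(y)}\le\delta$.
A formula $\tilde\Omega$ is \emph{consistent} if it is exact at $x^\star(y)$.
Its error is then at most $C_y(\tilde\Omega)\delta+\mathcal O(\delta^2)$, where $C_y(\tilde\Omega)\coloneqq\norm{\tilde\Omega_1(x^\star(y),y)}$ is the \emph{efficiency constant}.
The formula is \emph{super-efficient} if $C_y(\tilde\Omega)=0$ \citep{ablin2020,ye2024}.

\paragraph{Preconditioning and Reparameterization.}
\citet{ye2024} study two ways to reduce $C_y$.
Preconditioning evaluates $\Omega$ at $\hat x-P^{-1}F(\hat x,y)$.
It is super-efficient for the Newton choice $P=F_1$, which needs a second solve.
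Reparameterization applies the IFT after a change of variable $x=\phi(z,y)$.
This keeps a single solve, but with a modified matrix, so it offers the hope of super efficiency at no extra cost.
Those authors leave the existence and the computation of super-efficient reparameterizations open, and give evidence that preconditioning is usually better.
Behind this is a more general question: how much accuracy can one extract from a linear solve by choosing its matrix and right-hand side as well as possible?

\paragraph{Contributions and Paper Organization.}
\begin{itemize}
\item In Sec.~\ref{sec:model}, we define a cost model that counts Hessian-vector products, factorizations and solves. We state the main result, Theorem~\ref{thm:main}, which gives matching bounds on the hypergradient error.
\item In Sec.~\ref{sec:strategies}, we give the optimal strategies of the estimator and of the adversary. The estimator is assembled from classical iterations. The lower bound is the new part. It follows a four-dimensional volume, which a product multiplies by at least $\rho$ and which a solve can at most square.
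\item In Sec.~\ref{sec:comparison}, we deduce that super efficiency requires two factorizations or three solves, and that preconditioning is optimal among one-solve formulas. We also obtain the optimality of the Newton and Shamanskii methods.
\end{itemize}

\paragraph{Related Work.}
Upper bounds on the error of implicit differentiation are given by \citet{pedregosa2016} and \citet{grazzi2020}.
Estimators with second-order error appear in \citet{ablin2020} and \citet{ye2024} and, in a statistical setting, in \citet{elkhoury2026}.
Lower bounds in bilevel optimization, such as those of \citet{pan2026}, concern the number of derivative evaluations needed to make $\nabla h$ small.

The classical theory of optimal order also counts evaluations \citep{traub1964,brent1973,kungtraub1974}.
Its central conjecture, due to Kung and Traub, concerns scalar equations and was recently proved by \citet{colbrook2026}, together with a product formula for grouped evaluations.
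\citet{kung1973} showed that each multiplication or division in a rational scalar iteration at most doubles the order.
Our exponents look similar, but they count a different resource.

In high dimension, \citet{arjevani2019} prove a $\log\log(1/\varepsilon)$ lower bound for second-order methods.
\citet{zhang2026} treat methods that reuse Hessians, and \citet{jang2026} treat higher-order methods for fixed points.
These models charge for Hessians and make linear algebra free.
Their hardness comes from an unknown nonlinearity, whereas here the nonlinearity is known and a single Hessian query would reveal the entire problem.
Lower bounds for matrix-vector products \citep{nemirovski1983,derezinski2026} use linear systems, which a single solve settles.
We know of no earlier bound on the order attainable with solves by modified Hessians.

Our proof is a resisting-oracle argument in the sense of \citet{nemirovski1983}.
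Like that of \citet{colbrook2026}, it maintains a convex set of consistent inputs and moves its center.
It also uses the expression of the hypergradient as a mixed derivative of a value function, known from equilibrium propagation \citep{scellier2017}.

\paragraph{Notation.}
The norm $\norm{\cdot}$ is the Euclidean or operator norm, $\preceq$ is the Loewner order, and $M^+$ is the pseudo-inverse of $M$.
We fix $0<\mu<L$ and $\Lambda>0$, and set
\[
\rho\coloneqq\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.
\]
The letters $c,C,\delta_0$ denote positive constants that depend only on $(\mu,L,\Lambda)$ and may change from line to line.
After a translation, the warm start is $\hat x=0$ and the hypergradient is sought at $y=0$.
We omit $y$ when it equals $0$, and write $x^\star\coloneqq x^\star(0)$.

\section{Error Analysis under a Budget}\label{sec:model}

We work under the usual assumptions for the analysis of implicit differentiation.

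\begin{definition}[Problem class]
A pair $(f,g)$ belongs to $\mathcal P_\delta$ if $\mu I\preceq F_1\preceq LI$ everywhere and the following holds at $y=0$.
The maps $F_1,F_2,g_1,g_2$ are $\Lambda$-Lipschitz in $x$, the norms of $F_2(x^\star)$ and $g_1(x^\star)$ are at most $\Lambda$, and $\norm{\hat x-x^\star}\le\delta$.
\end{definition}

Each factor in the product of Eq.~\eqref{eq:ift} is then bounded and Lipschitz near $x^\star$, so
\begin{equation}\label{eq:lip}
\norm{\Omega(x)-\nabla h(0)}\le C\norm{x-x^\star}\quad\text{whenever }\norm{x-x^\star}\le1 .
\end{equation}

To isolate the cost of linear algebra, we give the estimator everything except the matrix $H\coloneqq F_1(\hat x)$.

\begin{definition}[Estimator and budget]\label{def:budget}
An estimator is a deterministic procedure that knows $\mu,L,\Lambda,\delta$, the function $g$, and the function $f(x,y)-\frac12x^\top Hx$.
It may perform the following operations, adaptively and in any order.
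\begin{itemize}
\item A \emph{product}: choose $u$ and receive $Hu$.
\item A \emph{factorization}: choose an integer $d'$ and matrices $A\in\R^{d'\times d_x}$, $B\in\R^{d_x\times d'}$, $E\in\R^{d'\times d'}$. This declares the matrix $M=AHB+E$.
\item A \emph{solve}: choose a declared matrix $M$ and a vector $s$, and receive $w=M^{-1}s$ together with $HBw$.
\end{itemize}
The estimator has budget $(N;m_1,\dots,m_k)$, with $N\ge0$ and $k,m_i\ge1$, if it makes at most $N$ products and $k$ factorizations, and if the declared matrices can be numbered so that the $i$-th one is used in at most $m_i$ solves.
\end{definition}

Singular matrices are allowed.
A solve then returns some nonzero pair $(w,t)$ with $Mw=ts$ and $t\in\{0,1\}$, together with $HBw$.
In other words, it returns a solution or a null vector.
Errors are measured in the worst case over these answers.

One product gives the value of $f$, its gradient, or a Hessian-vector product, at any point $(x,y)$.
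Mixed derivatives and all derivatives of order three or more are free.
The Hessian at any point is $H$ plus a known matrix, so it can be declared.
So can any shifted, rescaled, bordered or tensor-corrected version of it.

\begin{theorem}[Optimal hypergradient error]\label{thm:main}
There are constants $c,C,\delta_0$ such that the following holds for all $0<\delta\le\delta_0$ and all budgets $(N;m_1,\dots,m_k)$. Let
\[
p\coloneqq\frac12\prod_{i=1}^k(m_i+1).
\]
\begin{enumerate}
\item[(i)] Let $d_y=1$ and $d_x\ge d_0$, where $d_0=\mathcal O\big((N+\sum_im_i)^3\big)$. Every estimator with this budget has error at least
\[
\big(c\,\delta\rho^N\big)^{p}
\]
on some problem of $\mathcal P_\delta$.
\item[(ii)] If $p$ is an integer, then in all dimensions there is an estimator with this budget whose error on $\mathcal P_\delta$ is at most
\[
\big(C(1+N\delta)\,\delta\rho^N\big)^{p}.
\]
\end{enumerate}
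In particular, the optimal order with $k$ solves in total is $2^{k-1}$.
\end{theorem}

The constants depend neither on the dimension nor on the budget.
The theorem therefore describes the limit $\delta\to0$, and also the limit of many solves for a fixed $\delta$.

\begin{remark}[Scope]\label{rem:scope}
Some condition on the dimension is necessary, since $d_x$ products reveal $H$.
A known preconditioner $P$ with $\mu P\preceq F_1\preceq LP$ is covered by a linear change of variable.
Reading entries of $H$, as the Jacobi preconditioner does, is not a free operation in this model.
Finally, $p$ fails to be an integer only when all the $m_i$ are even.
Dropping one solve then gives the order $p\,m_k/(m_k+1)$, and we do not close this gap in general.
\end{remark}

\section{Optimal Strategies}\label{sec:strategies}

We describe the estimator first, and then the adversary.
All propositions are proved in Appendix~\ref{app:proofs}.

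\subsection{The Estimator}

The estimator has three stages.
\begin{enumerate}
\item Spend the $N$ products on the Chebyshev iteration \citep{golub1961} for the equation $F(x)=0$.
\item For $i=1,\dots,k-1$, declare the Hessian $M$ at the current point and make $m_i$ steps $x\leftarrow x-M^{-1}F(x)$. This is the method of \citet{traub1964} and \citet{shamanskii1967}.
\item Let $m_k=2j-1$ be odd. Declare the Hessian $M$ at the current point, and make $j-1$ such steps to reach $\tilde x$. Starting from $v=0$, make $j$ steps $v\leftarrow v-M^{-1}(F_1(\tilde x)v-g_1(\tilde x))$. Return $g_2(\tilde x)-F_2(\tilde x)^\top v$.
\end{enumerate}
The last two stages need no products, because each solve returns the image of its solution under $H$.
With ordinary derivative oracles, they use one gradient or one Hessian-vector product per solve, and no third derivative.

\begin{proposition}[Upper bound]\label{prop:upper}
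Let $\delta\le\delta_0$ and $\varepsilon\coloneqq C(1+N\delta)\delta\rho^N$.
If $m_k$ is odd, this estimator has error at most $\varepsilon^p$ on $\mathcal P_\delta$.
For any budget, running the second stage for $i=1,\dots,k$ gives a point within distance $\varepsilon^{2p}$ of $x^\star$.
\end{proposition}

This proves Theorem~\ref{thm:main}(ii): if $p$ is an integer, some $m_i$ is odd, and we place it last.

\subsection{A Family of Hard Problems}\label{sec:hard}

Multiplying $f$ by a constant leaves $h$ unchanged, and decreasing $\Lambda$ shrinks the class.
For the lower bound, we may thus assume
\[
\mu=(1+\rho)^{-2},\qquad L=(1-\rho)^{-2},\qquad\Lambda\le1 .
\]

\paragraph{The Space.}
Let $D\coloneqq4+10(N+\sum_im_i)$, $q\coloneqq4D+10$, $n\coloneqq q^2+D+1$ and $d_0\coloneqq2q+n(q+1)$.
For $d_x\ge d_0$, we split the space orthogonally as
\[
\R^{d_x}=\cL\oplus\cZ\oplus\cI,\qquad\dim\cL\ge q,\qquad\cZ=\R^q,\qquad\cI=\R^n\oplus\R^{n\times q},
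\]
with the Frobenius norm on $\R^{n\times q}$.
A point is written $\xi=(\ell,z,\beta,Y)$.
The nonlinearity reads its input in $\cI$, writes its output in $\cZ$, and ignores $\cL$.
Let $\cX\coloneqq\cL\oplus\cZ$, and let $\Pi$ be the orthogonal projector onto $\cZ\oplus\cI$.

\paragraph{The Functions.}
Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$.
For a small constant $\gamma>0$, define a truncated cubic form and its upper Moreau envelope,
\[
\psi(\xi)\coloneqq\gamma\,\chi(\norm{\Pi\xi}^2)\,\beta^\top Yz,\qquad
U(x)\coloneqq\max_\xi\ \psi(\xi)-\tfrac12\norm{\xi-x}^2 .
\]
Let $G_\pm\coloneqq(1\pm\rho)^2(I-\Pi)+(1\pm\rho)\Pi$.
We call a symmetric matrix $G$ \emph{admissible} if
\[
G_-\preceq G\preceq G_+\quad\text{and}\quad
G=\begin{pmatrix}*&W^\top\\W&I\end{pmatrix}\ \text{ on }\cX\oplus\cI .
\]
Given orthonormal vectors $e_0,\dots,e_3\in\cL$, the hard problems are
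\begin{equation}\label{eq:hard}
f_G(x,y)\coloneqq\tfrac12x^\top G^{-1}x+U(x)-(\mu\delta e_0+\Lambda ye_1)^\top x,\qquad
g(x,y)\coloneqq-\Lambda(e_2+ye_3)^\top x .
\end{equation}
We denote by $h_G$ the corresponding objective.
The linear term of $f_G+\lambda g$ is $-b^\top x$, where
\[
b(y,\lambda)\coloneqq\mu\delta e_0+\Lambda(ye_1+\lambda e_2+y\lambda e_3).
\]
From now on, $(y,\lambda)$ stays in a neighborhood of the origin on which $\norm b\le\delta$.
For a scalar function $\varphi(y,\lambda)$, we write $\jet\varphi\coloneqq(\varphi,\partial_y\varphi,\partial_\lambda\varphi,\partial_y\partial_\lambda\varphi)^\top(0,0)$.

The envelope $U$ is used in place of $\psi$ so that the two blocks of $G$ play separate roles.
The block $W$ determines a nonlinear function $\theta$, and the hypergradient is affine in the upper left block.

\begin{proposition}[Structure of the hard problems]\label{prop:structure}
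There is a constant $\gamma$ such that the following holds for all $\delta\le\delta_0$ and all admissible $G$.
\begin{enumerate}
\item[(a)] The problem $(f_G,g)$ belongs to $\mathcal P_\delta$, and $H=G^{-1}$. Hence the functions known to the estimator do not depend on $G$.
\item[(b)] Let $Q(\beta,Y)\coloneqq Y^\top\beta\in\cZ$. The equation
\begin{equation}\label{eq:theta}
\theta=b-\gamma\,Q(W\theta)
\end{equation}
has a unique solution $\theta(y,\lambda)$ in the unit ball of $\cX$. It is smooth and satisfies $\norm\theta\le2\delta$. The matrix $\Theta\coloneqq[\theta,\partial_y\theta,\partial_\lambda\theta,\partial_y\partial_\lambda\theta](0,0)$ satisfies $\norm\Theta^2\le45$.
\item[(c)] Let $J$ be the $4\times4$ matrix with ones on the antidiagonal and zeros elsewhere. If $v\in\cX$ and both $G\pm vv^\top$ are admissible, then
\[
h'_{G-vv^\top}(0)-h'_{G+vv^\top}(0)=v^\top\Theta J\Theta^\top v .
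\]
\end{enumerate}
\end{proposition}

\subsection{The Resisting Oracle}\label{sec:oracle}

With each answer, the adversary records a pair $(u,r)$ such that the answer is valid for every $H$ with $Hu=r$.
It maintains an interval $[G-\Delta,G+\Delta]$ of inverse Hessians that agree with all recorded pairs.
To the $i$-th factorization $(A,B,E)$ we attach the matrix
\[
K_i\coloneqq B(AB+E)^+A-I .
\]

\begin{definition}[State]
A state consists of symmetric matrices $G,\Delta$ and a subspace $S\subset\R^{d_x}$ with the following properties, where $W,\theta,\Theta$ are those of $G$.
\begin{enumerate}
\item[(S1)] $\Delta\succeq0$, the range of $\Delta$ lies in $\cX$, and both $G\pm\Delta$ are admissible.
\item[(S2)] $Gr=u$ and $\Delta r=0$ for every recorded pair $(u,r)$.
\item[(S3)] $S$ contains the recorded vectors, the ranges of $G-I$ and $\Delta$, and all values of $\theta$.
\item[(S4)] Write $W\theta=(\beta,Y)$. To each factorization $i$ made so far are attached a unit vector $\beta_i\in S\cap\R^n$ and a number $\sigma_i>0$ such that
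\[
K_i(\beta_iz^\top)\perp\cZ\ \text{ for all }z\in\R^q,\qquad\jet(\beta_i^\top\beta)=(\sigma_i,0,0,0)^\top .
\]
Here $\beta_iz^\top\in\R^{n\times q}$ is viewed as a vector of $\R^{d_x}$. Moreover, $\beta$ and the columns of $Y$ lie in the span of the $\beta_i$.
\end{enumerate}
The \emph{volume} of the state is $V\coloneqq\sqrt{\det\Gamma}$, where $\Gamma\coloneqq\Theta^\top\Delta\Theta$. We require $V>0$.
\end{definition}

The initial state is $G=I$, $\Delta=\rho\sum_{j=0}^3e_je_j^\top$ and $S=\spn(e_0,\dots,e_3)$.
It has $\theta=b$, so its volume is $V_0=\rho^2\mu\Lambda^3\delta$.

\begin{proposition}[Volume and error]\label{prop:error}
If the estimator stops in a state of volume $V$, then its error is at least $\frac12\sqrt V$ on one of the problems~\eqref{eq:hard}.
\end{proposition}

\paragraph{Effect of Each Operation.}
In the next three propositions, the current state has volume $V$ and satisfies $\dim S\le D$.

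\begin{proposition}[Product]\label{prop:product}
Any product can be answered so that the new state has volume at least $\rho V$, and $\dim S$ grows by at most $2$.
\end{proposition}

\begin{proposition}[Factorization]\label{prop:factor}
When factorization $i$ is made, one can pass to a state of volume $V/4$ with $\sigma_i\ge cV$, and $\dim S$ grows by $1$.
\end{proposition}

\begin{proposition}[Solve]\label{prop:solve}
Any solve with matrix $i$ can be answered so that the new state has volume at least $c\,\sigma_iV$, and $\dim S$ grows by at most $9$.
\end{proposition}

The last step is the central one.
A solve removes one direction from $\Delta$, which could make the volume vanish.
Before answering, the adversary therefore feeds the four uncertain components of $\theta$ into the input $Y$.
The nonlinearity multiplies them by $\beta_i^\top\beta$, and so writes a copy of size $\sigma_i$ on four unused directions of $\cZ$.
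The vector $\beta_i$ was chosen after the matrix was declared, in such a way that the solve misses these four directions.
The copy thus survives the answer.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Answer the estimator with Props.~\ref{prop:product}--\ref{prop:solve}.
This is possible because $\dim S\le4+2N+k+9\sum_im_i\le D$ throughout.
Number the factorizations in chronological order, which does not change $p$.
Let $V_{(i)}$ be the volume just after factorization $i$, so that $\sigma_i\ge cV_{(i)}$.
We may assume that each matrix is declared just before its first solve, since a declaration returns no information.

Let $\tilde V_{(i)}=4V_{(i)}$ be the volume just before factorization $i$, and charge the factor $1/4$ to the first solve with that matrix.
There is then a constant $c_1\in(0,1]$ such that each solve with matrix $i$ multiplies the volume by at least $c_1\tilde V_{(i)}$.

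Set $\varepsilon\coloneqq c_1V_0\rho^N\le1$ and $P_i\coloneqq\prod_{j<i}(m_j+1)$, so that $P_i=1+\sum_{j<i}m_jP_j$.
Factorization $i$ is preceded by at most $N$ products and by at most $m_j$ solves with each matrix $j<i$.
By induction on $i$,
\[
c_1\tilde V_{(i)}\ge\varepsilon\prod_{j<i}\big(\varepsilon^{P_j}\big)^{m_j}=\varepsilon^{P_i}.
\]
The same count at the end of the run gives $c_1V\ge\varepsilon^{P_{k+1}}=\varepsilon^{2p}$.
By Prop.~\ref{prop:error} and $p\ge1$, the error is at least $\frac12\varepsilon^p\ge(\varepsilon/2)^p$.
\end{proof}

\section{Comparison Between Methods}\label{sec:comparison}

\paragraph{Budgets of the Known Formulas.}
The IFT formula has budget $(0;1)$ and the Newton-preconditioned formula has budget $(0;1,1)$.
By Theorem~\ref{thm:main}, both are optimal for their budgets.
The reparameterized formula \citep[Prop.~6]{ye2024} has the form
\[
\Omega^\phi=g_2+\phi_2^\top g_1-(F_2+F_1\phi_2+E')^\top(F_1+E)^{-1}g_1,
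\]
where $E$ and $E'$ are built from $F$ and the derivatives of $\phi$ at the current point.
If these derivatives are computed from the known functions and $N$ products, by any rule, then $\Omega^\phi$ has budget $(N;1)$.
This includes localized reparameterizations.
Its worst-case error is therefore at least $c\,\delta\rho^N$.

\paragraph{The Cost of Super Efficiency.}
The hard problem in Theorem~\ref{thm:main} depends on $\delta$, while $C_y$ refers to a fixed problem.
For smooth formulas, compactness links the two.
By a \emph{local formula} we mean a consistent formula that is a smooth function of $(x,y)$ and of finitely many derivatives of $f$ and $g$ at $(x,y)$.
We ask that it be defined on a neighborhood of the set where $F=0$ and $\mu I\preceq F_1\preceq LI$.

\begin{proposition}[Order on a fixed problem]\label{prop:local}
Let $d_x\ge d_0$ and $d_y=1$. Let $\tilde\Omega$ be a local formula that can be evaluated with budget $(N;m_1,\dots,m_k)$.
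\begin{enumerate}
\item[(a)] On some problem of $\mathcal P_{\delta_0}$, a derivative of $x\mapsto\tilde\Omega(x)$ of order between $1$ and $\lfloor p\rfloor$ is nonzero at $x^\star$. If the formula is real-analytic, this holds for Lebesgue-almost every root and Taylor coefficients of $(f,g)$ at that root, subject to $\mu I\preceq F_1\preceq LI$.
\item[(b)] For the budget $(N;1)$, one has $\sup_{\mathcal P_{\delta_0}}C_y(\tilde\Omega)\ge c\rho^N$. Preconditioning with a Chebyshev polynomial of $F_1$ has this budget and achieves $C_y\le C\rho^N$.
\end{enumerate}
\end{proposition}

The budgets $(N;1)$ and $(N;2)$ have $\lfloor p\rfloor=1$, and every other budget contains $(0;1,1)$ or $(0;3)$.
In high dimension, super efficiency on the whole class is thus possible exactly when one can afford two factorizations or three solves.
A super-efficient change of variable may exist for a given problem, but a general rule for computing one must contain further solves, or a number of products that grows with the dimension.
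When super efficiency is out of reach, part (b) confirms the superiority of preconditioning suggested by \citet{ye2024}, in the minimax sense and up to a constant.

\paragraph{Optimality of Newton's Method.}
One more solve turns an estimate of $x^\star$ into an estimate of the hypergradient.
The lower bound therefore transfers to ordinary minimization.

\begin{proposition}[Optimal order for the inner problem]\label{prop:newton}
Let $\delta\le\delta_0$ and $d_x\ge C(N+\sum_im_i)^3$.
For every method with budget $(N;m_1,\dots,m_k)$ that outputs a point $\tilde x$, there is a problem of $\mathcal P_\delta$ on which
\[
\norm{\tilde x-x^\star}\ge\big(c\,\delta\rho^N\big)^{\prod_i(m_i+1)} .
\]
\end{proposition}

By Prop.~\ref{prop:upper}, this exponent is attained for every budget.
The orders $2^k$ of Newton's method and $(m+1)^k$ of Shamanskii's method are therefore the highest possible for their numbers of factorizations and solves.
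The bound concerns the whole run, so it also covers methods with memory.

\section*{Conclusion}

We have determined the accuracy of hypergradient estimation as a function of the linear algebra performed.
Products improve the warm start at the Chebyshev rate, each solve at most doubles the order, and differentiating costs a factor of two in the order.
No choice of modified Hessian, and so no reparameterization, changes these rates.
It remains to treat randomized estimators, budgets in which every $m_i$ is even, and estimators with direct access to entries of the Hessian.

\appendix
\section*{Appendix}
\section{Proof of Propositions}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\emph{First stage.}
Let $\mathsf T_j,\mathsf U_j$ be the Chebyshev polynomials of the first and second kind.
Set $\alpha\coloneqq\frac{L+\mu}{L-\mu}$, $\tau_j\coloneqq\mathsf T_j(\alpha)\ge\frac12\rho^{-j}$ and $\mathcal A(x)\coloneqq\alpha x-\frac2{L-\mu}F(x)$.
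The iteration is
\[
x_0=0,\qquad\tau_1x_1=\mathcal A(x_0),\qquad\tau_{j+1}x_{j+1}=2\tau_j\mathcal A(x_j)-\tau_{j-1}x_{j-1}.
\]
The $N$ products are $Hx_1,\dots,Hx_N$.
The symmetric matrix $A_\star\coloneqq\alpha I-\frac2{L-\mu}F_1(x^\star)$ has norm at most $1$.
By Taylor's formula, the vectors $a_j\coloneqq\tau_j(x_j-x^\star)$ satisfy
\[
a_1=A_\star a_0+R_0,\qquad a_{j+1}=2A_\star a_j-a_{j-1}+R_j,\qquad\norm{R_j}\le C\rho^j\norm{a_j}^2 .
\]
Hence $a_j=\mathsf T_j(A_\star)a_0+\sum_{i<j}\mathsf U_{j-1-i}(A_\star)R_i$, and
$\norm{a_j}\le\delta+Cj\sum_{i<j}\rho^i\norm{a_i}^2$.
Suppose that $\norm{a_i}\le(1+i)\delta$ for all $i<j$.
Since $\sum_i\rho^i(1+i)^2<\infty$, we get $\norm{a_j}\le\delta(1+Cj\delta)$, which is at most $(1+j)\delta$ for small $\delta_0$.
By induction,
\[
\norm{x_N-x^\star}\le2(1+CN\delta)\,\delta\rho^N .
\]
Let $C_1\coloneqq\max(1,2\Lambda/\mu)$ and $\varepsilon_1\coloneqq C_1\norm{x_N-x^\star}$.
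Since $(1+N)\rho^N$ is bounded, we have $\varepsilon_1\le1$ for all $N$ if $\delta_0$ is small.

\emph{Second stage.}
Let $M=F_1(\bar x)$, with $C_1\norm{\bar x-x^\star}\le\bar\varepsilon\le1$.
If $\norm{x-x^\star}\le\norm{\bar x-x^\star}$, then
\[
x-M^{-1}F(x)-x^\star=M^{-1}\int_0^1\big[M-F_1(x^\star+t(x-x^\star))\big](x-x^\star)\,dt
\]
has norm at most $\bar\varepsilon\norm{x-x^\star}$.
After $m$ steps from $\bar x$, we thus have $C_1\norm{x-x^\star}\le\bar\varepsilon^{\,m+1}$.
Applying this $k$ times proves the claim on $x^\star$.

\emph{Third stage.}
Here we can take $\bar\varepsilon=\varepsilon_1^{\prod_{i<k}(m_i+1)}$, so that $\bar\varepsilon^{\,j}=\varepsilon_1^p$.
We have $C_1\norm{\tilde x-x^\star}\le\bar\varepsilon^{\,j}$ and $\norm{I-M^{-1}F_1(\tilde x)}\le\bar\varepsilon$.
The final vector $v$ is therefore within $C\bar\varepsilon^{\,j}$ of $F_1(\tilde x)^{-1}g_1(\tilde x)$.
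By Eq.~\eqref{eq:lip}, the error is at most $C\varepsilon_1^p\le(C\varepsilon_1)^p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
(a) We have $|\beta^\top Yz|\le\norm\beta\,\norm Y_{\mathrm F}\,\norm z$.
There is thus an absolute constant $C_0$ such that the second and third derivatives of $\psi$ have norm at most $C_0\gamma$, in every dimension.
Take $C_0\gamma\le\frac12$.
The maximizer $\xi(x)$ in the definition of $U$ is the unique solution of
\begin{equation}\label{eq:xi}
\xi=x+\nabla\psi(\xi).
\end{equation}
It is smooth, $2$-Lipschitz, and vanishes at $0$. Moreover,
\[
\nabla U(x)=\nabla\psi(\xi),\qquad\nabla^2U(x)=(I-\nabla^2\psi(\xi))^{-1}-I .
\]
It follows that $\nabla U(0)=0$, that $\nabla^2U(0)=0$, that $\pm\nabla^2U\preceq2C_0\gamma\,\Pi$, and that $\nabla^2U$ is $8C_0\gamma$-Lipschitz.
Admissibility gives
\[
\mu(I-\Pi)+(1+\rho)^{-1}\Pi\preceq G^{-1}\preceq L(I-\Pi)+(1-\rho)^{-1}\Pi .
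\]
Since $\mu<(1+\rho)^{-1}$ and $(1-\rho)^{-1}<L$, we can fix $\gamma\le\frac1{32}$ such that $\mu I\preceq F_1\preceq LI$ and $F_1$ is $\Lambda$-Lipschitz.
The conditions on $F_2,g_1,g_2$ are immediate, and $\norm{x^\star}\le\norm{F(0)}/\mu=\delta$.

(b) We have $\norm W\le\norm G\le4$, and the quadratic map $Q$ has second derivative of norm at most $1$.
The map $\theta\mapsto\gamma Q(W\theta)$ vanishes at $0$, and on the unit ball its first and second derivatives have norm at most $16\gamma\le\frac12$.
For $\delta\le\frac14$, the contraction principle gives a unique solution, with $\norm\theta\le2\delta$, and this solution is smooth.
Differentiating Eq.~\eqref{eq:theta} at the origin gives $\norm{\partial_y\theta},\norm{\partial_\lambda\theta}\le2$ and $\norm{\partial_y\partial_\lambda\theta}\le2(1+\frac12\cdot4)=6$.
Hence $\norm\Theta^2\le1+4+4+36$.

(c) Let $\Phi_G(y,\lambda)\coloneqq\min_x f_G(x,y)+\lambda g(x,y)$.
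The envelope theorem gives $\partial_\lambda\Phi_G(y,0)=h_G(y)$, so $h_G'(0)=\partial_y\partial_\lambda\Phi_G(0,0)$.

Let $x$ be the minimizer, and let $r\coloneqq G^{-1}x$ and $\xi\coloneqq\xi(x)$.
Since $\norm x\le\delta/\mu$, both $r$ and $\xi$ have norm less than $1$ for small $\delta_0$.
In particular, the cutoff is inactive near $\xi$.
Optimality reads $r=b-\nabla\psi(\xi)$, whose component in $\cX$ is $r_\cX=b-\gamma Q(\xi_\cI)$.
Eq.~\eqref{eq:xi} becomes $\xi=b+(G-I)r$, whose component in $\cI$ is $\xi_\cI=Wr_\cX$.
Therefore $r_\cX=\theta$.

For $t\in[-1,1]$, the matrices $G_t\coloneqq G+tvv^\top$ are admissible and have the same block $W$.
They thus have the same $\theta$.
Writing $r_t$ for the corresponding vector $r$, the envelope theorem gives
\[
\tfrac{d}{dt}\Phi_{G_t}=-\tfrac12(v^\top r_t)^2=-\tfrac12(v^\top\theta)^2 .
\]
Hence $\Phi_{G-vv^\top}-\Phi_{G+vv^\top}=(v^\top\theta)^2$.
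We apply $\partial_y\partial_\lambda$ at the origin and use $\jet(v^\top\theta)=\Theta^\top v$.
\end{proof}

\paragraph{Facts Used Below.}
In any state, $2\Delta\preceq G_+-G_-\preceq4I$, so $\norm\Delta\le2$ and $\norm\Gamma\le90$.
For any matrix $R$,
\begin{equation}\label{eq:proj}
R^\top\Delta R=I\quad\Longrightarrow\quad(\Delta R)(\Delta R)^\top\preceq\Delta,
\end{equation}
because $\Delta^{1/2}R$ then has orthonormal columns.

We call a vector \emph{fresh} if it is orthogonal to $S$.
By (S3), a fresh vector $\zeta$ satisfies $G\zeta=\zeta$ and $\Delta\zeta=0$.
It is also orthogonal to the recorded vectors, to $\theta$, and to the columns of $\Theta$.
Orthonormal fresh vectors $\zeta_j$ in the range of $\Pi$ are common eigenvectors of $G\pm\Delta$ and $G_\pm$, with eigenvalues $1$ and $1\pm\rho$. Hence
\begin{equation}\label{eq:room}
G_-\preceq G-\Delta-\rho\sum_j\zeta_j\zeta_j^\top,\qquad G+\Delta+\rho\sum_j\zeta_j\zeta_j^\top\preceq G_+ .
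\end{equation}
Finally, let $\nu\coloneqq\sqrt{\rho/2}$. Expanding $(v_j\mp2\nu\zeta_j)(v_j\mp2\nu\zeta_j)^\top\succeq0$ shows that
\begin{equation}\label{eq:wire}
\sum_jv_jv_j^\top\preceq\Delta\quad\Longrightarrow\quad
\pm\nu\sum_j(\zeta_jv_j^\top+v_j\zeta_j^\top)\preceq\tfrac12\Delta+\rho\sum_j\zeta_j\zeta_j^\top .
\end{equation}
All updates of $G$ and $\Delta$ below are built from fresh vectors and from vectors in the range of $\Delta$.
Both kinds are orthogonal to every recorded $r$, so (S2) always remains true for the earlier pairs.

\begin{proof}[Proof of Proposition~\ref{prop:error}]
The symmetric $4\times4$ matrix $\Gamma^{1/2}J\Gamma^{1/2}$ has determinant of modulus $V^2$.
It therefore has a unit eigenvector $\alpha$ whose eigenvalue has modulus at least $\sqrt V$.
Let $v\coloneqq\Delta\Theta\Gamma^{-1/2}\alpha$.
Then $\Theta^\top v=\Gamma^{1/2}\alpha$, and $vv^\top\preceq\Delta$ by Eq.~\eqref{eq:proj}.
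By (S1) and (S2), both $G\pm vv^\top$ are admissible and agree with all the answers.
The estimator thus returns the same value on these two problems.
By Prop.~\ref{prop:structure}(c), their hypergradients differ by at least $\sqrt V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
Let $u$ be the query, and set $r_0\coloneqq(G-\rho\Delta)^{-1}u$ and $\omega\coloneqq r_0^\top\Delta r_0$.
By (S3), $r_0\in u+S$.
If $\omega=0$, then $\Delta r_0=0$ and $Gr_0=u$.
In that case we answer $r_0$, record $(u,r_0)$, and add $u$ to $S$.

Otherwise, choose a fresh unit vector $e\in\cL$ orthogonal to $u$.
This is possible since $\dim\cL\ge D+2$, and it gives $e\perp r_0$.
Let $\tau\coloneqq1-\rho^2$ and $a\coloneqq\Delta r_0/\sqrt\omega$, so that $aa^\top\preceq\Delta$ and $a^\top r_0=\sqrt\omega$.
Define
\begin{align*}
r&\coloneqq r_0+\sqrt{\rho\omega/\tau}\;e,\\
G'&\coloneqq G-\sqrt{\rho\tau}\,(ae^\top+ea^\top)-\rho^2ee^\top,\\
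\Delta'&\coloneqq\Delta-aa^\top+(\rho a-\sqrt{\rho\tau}\,e)(\rho a-\sqrt{\rho\tau}\,e)^\top .
\end{align*}
We answer $r$, record $(u,r)$, and set $S'\coloneqq S+\spn(u,e)$.
Direct multiplication gives $G'r=Gr_0-\rho\Delta r_0=u$ and $\Delta'r=0$, which is (S2).

Clearly $\Delta'\succeq0$.
With $a_\pm\coloneqq\sqrt\tau\,a\pm\sqrt\rho\,(1\pm\rho)e$, expanding both sides gives
\[
G'\pm\Delta'=\Big[G\pm\Delta+\big((1\pm\rho)^2-1\big)ee^\top\Big]\mp a_\pm a_\pm^\top .
\]
The bracket has the eigenvector $e$ with eigenvalue $(1\pm\rho)^2$, as does $G_\pm$, and it equals $G\pm\Delta$ on $e^\perp$.
Hence $G'+\Delta'\preceq G_+$ and $G'-\Delta'\succeq G_-$.
Since $a,e\in\cX$, only the upper left block has changed.
This proves (S1).
It also shows that $W$ and $\theta$ are unchanged, so (S3) and (S4) hold.

Finally, $\Theta^\top e=0$ gives $\Gamma'=\Gamma-\tau\,\Theta^\top aa^\top\Theta$.
The matrix $\Theta^\top aa^\top\Theta$ has rank at most one and is dominated by $\Gamma$.
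Thus $\det\Gamma'\ge(1-\tau)\det\Gamma=\rho^2\det\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
Choose a fresh unit vector $\beta_i\in\R^n$ such that $K_i(\beta_iz^\top)\perp\cZ$ for all $z\in\R^q$.
These are at most $D+q^2<n$ linear conditions.
With $\mathbf e\coloneqq(1,0,0,0)^\top$, let
\[
\sigma\coloneqq(\mathbf e^\top\Gamma^{-1}\mathbf e)^{-1/2},\qquad v\coloneqq\sigma\,\Delta\Theta\Gamma^{-1}\mathbf e .
\]
Then $vv^\top\preceq\Delta$ by Eq.~\eqref{eq:proj}, and $\jet(v^\top\theta)=\sigma\mathbf e$.
Also, $\sigma^2\ge\lambda_{\min}(\Gamma)\ge V^2/90^3$.
Set
\[
G'\coloneqq G+\nu(\beta_iv^\top+v\beta_i^\top),\qquad\Delta'\coloneqq\Delta/2,\qquad S'\coloneqq S+\spn(\beta_i),\qquad\sigma_i\coloneqq\nu\sigma .
\]
The lower right block of $G$ is unchanged, so Eqs.~\eqref{eq:room} and~\eqref{eq:wire} give (S1).

We have $W'\theta=(\beta+\nu(v^\top\theta)\beta_i,\;Y)$.
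By (S4) and freshness, $Y^\top\beta_i=0$, so $Q(W'\theta)=Q(W\theta)$.
The solution $\theta$ of Eq.~\eqref{eq:theta} is therefore unchanged, and (S3) holds.
Since $\beta_i$ is orthogonal to $\beta$ and to the earlier vectors $\beta_j$, the formula for $W'\theta$ also gives (S4).
Finally, $\Gamma'=\Gamma/2$, so $V'=V/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:solve}]
Let $(A,B,E)$ be factorization $i$, let $s$ be the right-hand side, and let $M_0\coloneqq AB+E$.
Fix a subspace $\cN\subset\ker M_0$ of dimension $\min(\dim\ker M_0,\ \dim S+5)$.

\emph{Step 1: the new center.}
Choose orthonormal vectors $z_1,\dots,z_4\in\cZ$ such that $z_j$ and $\zeta_j\coloneqq\beta_iz_j^\top$ are fresh, and
\begin{equation}\label{eq:choice}
z_j\perp BM_0^+s,\qquad z_j\perp K_iS,\qquad z_j\perp B\cN .
\end{equation}
These are at most $D+D+1+D+(D+5)=q-4$ linear conditions on a vector of $\cZ$, so the choice is possible.
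The eight vectors $z_j,\zeta_j$ are orthonormal and lie in the range of $\Pi$.

Let $v_1,\dots,v_4$ be the columns of $\Delta\Theta\Gamma^{-1/2}$. By Eq.~\eqref{eq:proj} and the definition of $\Gamma$,
\[
\sum_jv_jv_j^\top\preceq\Delta,\qquad\sum_j\Theta^\top v_jv_j^\top\Theta=\Gamma .
\]
Set
\[
G'\coloneqq G+\nu\sum_j(\zeta_jv_j^\top+v_j\zeta_j^\top).
\]
By Eqs.~\eqref{eq:room} and~\eqref{eq:wire}, $G'$ is admissible, and in particular invertible.
The range of $G'-I$ lies in $S_1\coloneqq S+\spn(\zeta_1,\dots,\zeta_4)$.

\emph{Step 2: the answer.}
For $(t,\eta,w_0)\in\R\times S_1\times\cN$, define
\[
w\coloneqq M_0^+(ts+A\eta)+w_0,\qquad u\coloneqq Bw,\qquad r\coloneqq u-\eta .
\]
Consider the homogeneous linear conditions
\begin{equation}\label{eq:system}
\eta=(G'-I)r,\qquad ts+A\eta\in\operatorname{range}M_0 .
\end{equation}
The first is an equality in $S_1$, so it amounts to $\dim S_1$ equations.
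The second involves only $(t,\eta)$, and $M_0$ is square, so its rank is at most $\min(\dim\ker M_0,\ 1+\dim S_1)=\dim\cN$.
There are $1+\dim S_1+\dim\cN$ unknowns, so a nonzero solution exists.
We scale it so that $t\in\{0,1\}$.

The first condition in Eq.~\eqref{eq:system} gives $G'r=u$.
The second gives $M_0w=ts+A\eta$, that is, $Ar+Ew=ts$.
The pair $(w,t)$ is nonzero, since otherwise $u$, $r$, $\eta$ and $w_0$ would vanish in turn.
For every $H$ with $Hu=r$, we thus have $(AHB+E)w=ts$ and $HBw=r$.
If $AHB+E$ is invertible, this forces $t=1$, and $w$ is the solution.
So $(w,t,r)$ is a valid answer for every such $H$, and we record $(u,r)$.

The answer misses the new directions. Indeed,
\[
r=t\,BM_0^+s+K_i\eta+Bw_0 .
\]
The vector $\eta$ is the sum of an element of $S$ and a combination of the $\zeta_l$, and $K_i\zeta_l\perp\cZ$ by (S4).
Together with Eq.~\eqref{eq:choice}, this gives
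\begin{equation}\label{eq:miss}
z_j^\top r=0\qquad(1\le j\le4).
\end{equation}

\emph{Step 3: the new interval.}
Let $a\coloneqq\Delta r/\sqrt{r^\top\Delta r}$, or $a\coloneqq0$ if $\Delta r=0$. Then $aa^\top\preceq\Delta$. Set
\[
\Delta'\coloneqq\tfrac12(\Delta-aa^\top)+\rho\sum_jz_jz_j^\top,\qquad S'\coloneqq S_1+\spn(z_1,\dots,z_4,r).
\]
By Eq.~\eqref{eq:miss}, $\Delta'r=0$, so (S2) holds.
By Eq.~\eqref{eq:wire}, both $G'\pm\Delta'$ lie between the two matrices
\[
G\pm\Big(\Delta+\rho\sum_j\zeta_j\zeta_j^\top+\rho\sum_jz_jz_j^\top\Big).
\]
Eq.~\eqref{eq:room} then gives (S1).

\emph{Step 4: the new function $\theta$.}
Write $W\theta=(\beta,Y)$ and $\varphi\coloneqq\beta_i^\top\beta$.
We claim that the solution of Eq.~\eqref{eq:theta} for $W'=W+\nu\sum_j\zeta_jv_j^\top$ is
\[
\theta'\coloneqq\theta-\gamma\nu\,\varphi\sum_j(v_j^\top\theta)\,z_j .
\]
Since $z_j$ is fresh, $W'z_j=0$. Hence
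\[
W'\theta'=W'\theta=\Big(\beta,\;Y+\nu\sum_j(v_j^\top\theta)\,\beta_iz_j^\top\Big),\qquad
Q(W'\theta')=Q(W\theta)+\nu\varphi\sum_j(v_j^\top\theta)\,z_j ,
\]
and so $\theta'=b-\gamma Q(W'\theta')$.
Moreover, $|\varphi|\le8\delta$ and $\sum_j(v_j^\top\theta)^2\le8\delta^2$, so $\norm{\theta'}\le2\delta+\delta^2\le1$.
The claim follows from uniqueness.
These formulas give (S3).
They also give (S4), because $\beta$ is unchanged and the columns of $Y$ change by multiples of $\beta_i$.

\emph{Step 5: the new volume.}
Since $\jet\varphi=(\sigma_i,0,0,0)^\top$, the Leibniz rule gives $\jet(\varphi\,v_j^\top\theta)=\sigma_i\Theta^\top v_j$.
Thus $\Theta'=\Theta-\gamma\nu\sigma_i\sum_jz_jv_j^\top\Theta$.
As the $z_j$ are orthonormal and orthogonal to $S$,
\[
\Gamma'=\tfrac12\big(\Gamma-\Theta^\top aa^\top\Theta\big)+\rho(\gamma\nu\sigma_i)^2\,\Gamma .
\]
The matrix $\Theta^\top aa^\top\Theta$ has rank at most one and is dominated by $\Gamma$.
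So $\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}$ has three eigenvalues that are at least $\frac12$, and a fourth that is at least $\rho(\gamma\nu\sigma_i)^2$.
We conclude that $V'\ge\sqrt{\rho/8}\;\gamma\nu\,\sigma_iV$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $\mathcal E(x;G,\delta)\coloneqq\tilde\Omega(x)-h_G'(0)$ be the error on the problem~\eqref{eq:hard}.
The admissible matrices form a compact set $\mathcal G$, and $\mathcal E$ is smooth near $\{0\}\times\mathcal G\times\{0\}$.
Taylor expansions of $\mathcal E$ in $x$ at $x^\star$ therefore have remainders that are uniform in $G$ and in small $\delta$.
The proof of Theorem~\ref{thm:main}(i) uses only these problems, so for small $\delta$,
\begin{equation}\label{eq:sup}
\sup_{G\in\mathcal G}|\mathcal E(0;G,\delta)|\ge(c\,\delta\rho^N)^p .
\end{equation}

(a) Suppose that all derivatives of orders $1$ to $\lfloor p\rfloor$ vanish at $x^\star$ on all these problems.
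By consistency and $\norm{x^\star}\le\delta$, the left side of Eq.~\eqref{eq:sup} is then $\mathcal O(\delta^{\lfloor p\rfloor+1})$.
This is a contradiction as $\delta\to0$.

If the formula is analytic, the chain rule shows that these derivatives are analytic functions of the root and of finitely many Taylor coefficients of $(f,g)$ at the root.
Within the subspace $\{F=0\}$, the constraint $\mu I\preceq F_1\preceq LI$ defines a convex set with nonempty interior.
One of these analytic functions is nonzero at a point of this set, so it is nonzero almost everywhere on it.

(b) Here $p=1$, and the left side of Eq.~\eqref{eq:sup} is at most $\delta\sup_{\mathcal P_{\delta_0}}C_y(\tilde\Omega)+\mathcal O(\delta^2)$.
We divide by $\delta$ and let $\delta\to0$.

For the upper bound, define the polynomial $\pi$ by
\[
1-t\,\pi(t)=\mathsf T_N\Big(\frac{L+\mu-2t}{L-\mu}\Big)\Big/\mathsf T_N\Big(\frac{L+\mu}{L-\mu}\Big).
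\]
The formula $\Omega\big(x-\pi(F_1(x))F(x)\big)$ has budget $(N;1)$.
The Jacobian of its argument at $x^\star$ is $I-\pi(F_1)F_1$, which has norm at most $2\rho^N$.
Eq.~\eqref{eq:lip} then gives $C_y\le C\rho^N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:newton}]
Run the method, declare the matrix $F_1(\tilde x)$, and return $\Omega(\tilde x)$ using one more solve.
This estimator has budget $(N;m_1,\dots,m_k,1)$, whose exponent in Theorem~\ref{thm:main} is $2p=\prod_i(m_i+1)$.
On some problem, its error is thus at least $(c\,\delta\rho^N)^{2p}$.
By Eq.~\eqref{eq:lip}, either $\norm{\tilde x-x^\star}>1$ or $C\norm{\tilde x-x^\star}\ge(c\,\delta\rho^N)^{2p}$.
Decreasing $c$ gives the claim in both cases.
\end{proof}

\end{document}
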